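# Davies–Gather Outliers: How Many Can a Nonparametric Regression Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed influence function measures the effect of one outlier on a kernel regression. We determine how many outliers any estimator can tolerate, when "outlier" has the meaning given by Davies and Gather. An adversary inspects $n$ independent observations and adds $k$ points, each at vertical distance more than $\Delta$ from a $\beta$-Hölder regression function on $[0,1]^d$. Let $\alpha$ be the probability that a genuine point lies that far away.

For uniform design, Gaussian errors and fixed $\Delta$, the threshold is $k/n=1-\alpha$. At any fixed margin below it, the uniform rate of the uncontaminated problem is attainable. At any fixed margin above it, the minimax risk stays bounded away from zero. Estimators confined to a window of width $h$ already fail at $k$ of order $nh^d$.

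When $\Delta$ shrinks, a second threshold appears near $\Delta=n^{-\beta/(5\beta+d)}$, across which the risk can jump by a power of $n$. We locate it up to constants for $d=1$ and up to logarithmic factors for $d\ge2$, and we find the minimax rate on both sides. The upper bounds extend to unknown symmetric error densities that decrease quadratically from their mode.

**Keywords** *outlier region, nonparametric regression, redescending M-estimator, smoothed influence function, minimax lower bound, coupling.*

**JEL Classification** C13, C14

## 1 Introduction

Robust kernel regression has been studied at least since Härdle (see [11]). Tamine (see [16]) introduced a smoothed influence function for it, and found that this function is bounded for the kernel M, L and R-estimators and unbounded for the Nadaraya–Watson estimator. Such a statement concerns one observation. It leaves open how many outliers these estimators can absorb, and whether others can absorb more.

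For unrestricted contamination the answers are pessimistic. Robust local polynomials break down once enough points in their window are corrupted (see Giloni and Simonoff [10]). A fixed proportion of contamination leaves a non-vanishing minimax risk, both in Huber's model (see Du et al. [7] and Gao [9]) and under adversarial replacement (see Li and Neykov [13]).

The closest work to ours is that of Zhao and Wan (see [17]). For Lipschitz regression with $k$ altered responses, they obtain the uniform rate $n^{-1/(d+2)}+(k/n)^{1/(d+1)}$ up to logarithms. They also use the continuity of the regression function to repair local failures, which improves the $L^2$ rate but not the uniform one.

Unrestricted contamination, however, includes points lying on the regression curve. The quantitative definition of an outlier discussed in [16] is that of Davies and Gather (see [6]): an $\alpha$ outlier falls outside the central region of probability $1-\alpha$. In regression, this region is a band around the unknown curve. In the location model, Collins (see [5]) showed that a redescending score can exploit an uncontaminated central region, and other restrictions on the contamination also restore consistency (see Kotekal and Gao [12]). Regression brings a new difficulty, since the outliers can outnumber the genuine points in many windows and imitate a second curve there.

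We have two aims. The first is to find the tolerable number of $\alpha$ outliers. For Gaussian errors it is $(1-\alpha)n$ to first order, and a fixed fraction of this number costs nothing in the rate. The reason is that a false curve cannot branch off the true one without passing through the band, where the data refute it. It must therefore stay away from the true curve on nearly the whole domain, and supporting it there takes about $(1-\alpha)n$ points.

The second aim is to find how narrow the band may be. We show that near the width $n^{-\beta/(5\beta+d)}$ the protection disappears abruptly, because the adversary becomes able to hide the branching in the noise. To our knowledge both thresholds are new.

Section 2 sets out the model. Section 3 shows that local estimators fail early. Section 4 constructs an estimator that does not, and applies it to the M-estimator of [16]. Section 5 gives the lower bounds and the minimax rate. All proofs are in the appendix.

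## 2 Regression with an outlier region

### 2.1 The contamination model

Fix a dimension $d\ge1$ and constants $\beta>0$, $D>0$, $L\ge 2D+1$ and $B\ge1/\varphi(D)$. Here $\varphi$ is the standard normal density, and $\Phi$ will denote its distribution function.

Put $l=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the maximum of the uniform norms of the derivatives of $g$ of order at most $l$ and of the $(\beta-l)$-Hölder constants of those of order $l$. Let $\Sigma$ be the set of functions on $[0,1]^d$ with $\|g\|_\beta\le L$. A *polynomial* will have degree at most $l$ unless we say otherwise, and $g_Q$ is the Taylor polynomial of $g$ at the centre of a cube $Q$.

We make the following assumptions on the genuine observations.

**(A1)**: $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, and $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.

**(A2)**: $Y=m(X)+e$ with $m\in\Sigma$.

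**(A3)**: Given $X=x$, the error $e$ has an even density $q_x\le B$. It is continuously differentiable on $[-D,D]$, and $t/B\le -q_x'(t)\le Bt$ for $0\le t\le D$.

No moment of $e$ and no continuity of $q_x$ in $x$ is required. The *Gaussian model* is the special case where $X$ is uniform and $q_x=\varphi$.

**Definition 1** *Let $0<\Delta\le D$ and $0\le k\le n$. A $(k,\Delta)$-adversary knows the law of $(X,Y)$, sees the sample and may randomize. It adds at most $k$ points $(x,y)\in[0,1]^d\times\mathbb R$, each satisfying*
$$|y-m(x)|>\Delta .$$
*The statistician observes the genuine and added points as one unordered list.*

We write $\alpha=P(|e|>\Delta)$. In the Gaussian model the permitted points are exactly the $\alpha$ outliers of the conditional law. In that model we define the minimax risk
$$R_n(k,\Delta)=\inf_{\hat m}\ \sup E\|\hat m-m\|_\infty ,$$
where the supremum is over $m\in\Sigma$ and all $(k,\Delta)$-adversaries.

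Both $k$ and $\Delta$ may vary with $n$. Constants in the theorems, and the meaning of "$n$ large", depend only on $d,\beta,D,L,B$ and on a fixed margin $\eta\in(0,1)$.

### 2.2 Three rates

Our results involve the rates
$$r_0=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad r_1=\Big(\frac kn\Big)^{\frac{\beta}{\beta+d}},\qquad r_2=\Big(\frac{\log n}{n\Delta^3}\Big)^{\frac{\beta}{2\beta+d}}$$
and the quantity
$$s=n\Delta^{5+d/\beta}.$$

- $r_0$ is the optimal rate without outliers (see Stone [15]), and $r_1$ is the cost of $k$ unrestricted points.
- $r_2$ is the rate obtained from the genuine points in the band, once the band has been located. It satisfies $r_2/\Delta=(\log n/s)^{\beta/(2\beta+d)}$.
- $s$ measures the visibility of a branching. Two curves need a distance of order $\Delta^{1/\beta}$ to pass from agreement to a gap $\Delta$. Over a cube of that side, they predict densities that differ by about $\Delta^2$ on a part of the band of probability about $\Delta^{1+d/\beta}$.

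## 3 Non-robustness of local estimators

We first bound the tolerance of every estimator that looks at only part of the domain.

**Theorem 1** *In the Gaussian model, let $\hat\theta$ be an estimator of $m(x)$ that uses only the observed points whose covariate lies in a deterministic set $U$ of volume $v>0$. If $k\ge(1+\eta)(1-\alpha)nv$, then for some constant function $m\in\Sigma$ and some $(k,\Delta)$-adversary,*
$$E|\hat\theta-m(x)|\ge\frac{\eta}{1+\eta}\,\Delta .$$

- With a compactly supported kernel, the M, L and R-estimators of [16] have $v=O(h^d)$, provided any choice among roots is made from the same window. For fixed $\Delta$, a number of outliers of order $nh^d$ thus keeps their maximal risk away from zero.
- This holds even for a redescending M-estimator whose smoothed influence function is zero at every added point.

## 4 Robustification by continuation

### 4.1 Locating the band

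The construction uses a large integer $J\ge112$ and a small number $\zeta\in(0,1)$, both fixed in the proof. Put
$$w=\Delta/J,\qquad t_0=(\Delta/D)^{1/\beta},\qquad \delta=1/\lceil 1/(\zeta t_0)\rceil ,$$
and partition $[0,1]^d$ into *cells* of side $\delta$. Let $\bar g$ be the function equal to $g_Q$ on each cell $Q$. Let $\Sigma_0\subset\Sigma$ be a finite $w/8$-net of $\Sigma$ for the uniform norm.

For a cell $Q$ and a polynomial $p$, let $N_Q(p)$ count the observed points with $x\in Q$ and $|y-p(x)|\le w/2$.

**Definition 2** *A function $g\in\Sigma_0$ is peaked if, for every cell $Q$, every integer $2\le j\le J-2$ and both signs,*
$$N_Q(g_Q\pm jw)>N_Q(g_Q\pm(j+1)w).$$

We choose among the peaked functions by pairwise comparisons, a general device due to Le Cam and Birgé (see [2]). Summing over the observed points, put
$$\mathrm{Vote}(g,g')=\sum 1\{|\bar g(x)-\bar g'(x)|\ge\Delta\}\ \mathrm{sign}\big(|y-\bar g'(x)|-|y-\bar g(x)|\big).$$
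The pilot estimator $\tilde m$ is any peaked $g$ such that $\mathrm{Vote}(g,g')>0$ for all peaked $g'$ with $\|g-g'\|_\infty\ge6w$.

### 4.2 The M step

Partition $[0,1]^d$ again, into cubes of side $h=1/\lceil r_2^{-1/\beta}\rceil$. Let $W(t)=(1-4t^2)_+^4$. On each cube $Q$, let $\hat m$ maximize
$$\Omega_Q(p)=\sum_{\text{observed }(x,y),\ x\in Q}W\Big(\frac{y-p(x)}{\Delta}\Big)$$
among the polynomials with $\sup_Q|p-\tilde m|\le\Delta/4$. We truncate the result to $[-L,L]$, and return zero if a step has no solution.

**Theorem 2** *Suppose (A1)–(A3) and let $n$ be large.*

*(i) There is an estimator whose expected uniform error is at most $C(r_0+r_1)$, even if the $k$ added points are unrestricted.*

*(ii) There is a constant $C_0$ such that, if $s\ge C_0\log n$ and $k\le(1-\eta)(1-\alpha)n$, then against every $(k,\Delta)$-adversary*
$$E\|\hat m-m\|_\infty\le Cr_2 .$$

- For fixed $\Delta$, the rate $r_2$ has the order of $r_0$. With $\alpha=0.01$, the added points may then form 49% of the data without affecting the rate.
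- The estimator $\hat m$ uses $\Delta$, $\eta$ and the constants of the model. It does not use $k$, the design density or the error law. We make no claim of computational efficiency.
- Part (i) is a routine counterpart of the bound in [17], included to complete the picture. Its estimator is a variant of regression depth (see Rousseeuw and Hubert [14], and [9]).

### 4.3 Selecting the root of the kernel M-estimator

The M-estimator of [16] at a point $x$ is a locally unique root of
$$\sum_i K_d\Big(\frac{x-X_i}{h_n}\Big)\int\Psi(Y_i+h_nt-\theta)K(t)\,dt=0, \tag{1}$$
where $K_d$ is the product kernel built on $K$. Theorem 2 tells us which root to take.

**Corollary 3** *Fix $\Delta$ and a law satisfying (A1)–(A3), and let $k\le(1-\eta)(1-\alpha)n$. Suppose that $h_n\to0$, that $K$ is bounded with compact support, and that $\Psi$ is bounded with compact support in $(-\Delta,\Delta)$. Suppose also that, with probability tending to one, equation (1) for the genuine sample has a unique root $\theta_n$ in a fixed neighbourhood of $m(x)$, and that $\theta_n\to m(x)$ in probability.*

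*Then, against any sequence of $(k,\Delta)$-adversaries, the root of (1) for the contaminated sample that is nearest to $\hat m(x)$ equals $\theta_n$ with probability tending to one.*

Any limit law established for $\theta_n$ therefore survives the contamination unchanged. By theorem 1, the choice of the root cannot be made locally.

## 5 Limits to any robustification

We now show that neither condition of theorem 2 (ii) can be dropped, whatever the estimator.

**Theorem 4** *In the Gaussian model there are constants $c,c_0>0$ such that, for $n$ large:*

*(i) $R_n(k,\Delta)\ge c\,(r_0+\min\{r_1,r_2\})$.*

*(ii) $R_n(k,\Delta)\ge c\,(r_0+r_1)$ in each of the following cases:*

*(a) $k\ge(1+\eta)(1-\alpha)n$;*

*(b) $s\le c_0/\log n$;*

*(c) $d=1$ and $s\le c_0\log n$.*

Case (b) is the main difficulty. When $d\ge2$, a false curve must leave the true one along a whole hypersurface, and for a prescribed hypersurface the small discrepancies would add up. Our adversary lets the hypersurface grow until the noise along it has the law that the false curve predicts. The exploration is in the spirit of disagreement percolation (see van den Berg and Maes [1]) and of the randomness recycler (see Fill and Huber [8]).

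Theorems 2 and 4 together give the minimax rate.

**Corollary 5** *In the Gaussian model, for $n$ large,*
$$R_n(k,\Delta)\asymp\begin{cases} r_0+\min\{r_1,r_2\}&\text{if } k\le(1-\eta)(1-\alpha)n\text{ and } s\ge C_0\log n,\\[2pt] r_0+r_1&\text{in the cases (a), (b), (c) of theorem 4.}\end{cases}$$

Table 1 illustrates this for $d=\beta=1$ and $k=\lfloor n^{4/5}\rfloor$.

| half-width $\Delta$ | order of $R_n(k,\Delta)$ |
|---|---|
| fixed | $(\log n/n)^{1/3}$ |
| $n^{-1/12}$ | $n^{-1/4}(\log n)^{1/3}$ |
| $(C_0\log n/n)^{1/6}$ | $(\log n/n)^{1/6}$ |
| $(c_0\log n/n)^{1/6}$ or less | $n^{-1/10}$ |

*Table 1*

Between the last two lines, changing $\Delta$ by a constant factor changes the risk by a power of $n$.

## 6 Conclusion

For added outliers in the sense of Davies and Gather, the robustness of kernel regression extends from one observation to nearly $(1-\alpha)n$, and in the Gaussian model no further. The gain comes from a global choice of root, which the smoothed influence function does not register.

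Some questions remain. For $d\ge2$ we have not determined the rate in general when $c_0/\log n<s<C_0\log n$. Our adversaries inspect the sample, and we do not know whether case (b) holds for those that cannot. Finally, we have assumed independent observations, whereas [16] allows mixing sequences.

## A Proofs

### A.1 Preliminaries

**Polynomials.** Let $Q\subset[0,1]^d$ be a cube of side $t$, and $3Q$ the concentric cube of side $3t$. For $g\in\Sigma$ we have $|g-g_Q|\le Ct^\beta$ on $3Q\cap[0,1]^d$. If $\beta>1$, we also have $|\nabla g-\nabla g_Q|\le Ct^{\beta-1}$ there.

For a polynomial $p$, the mean of $|p|$ over $Q$ is at least $c\sup_Q|p|$, by equivalence of norms. The multivariate Remez inequality (see Brudnyi and Ganzburg [4]) and equivalence of norms give
$$\sup_{3Q}\big(|p|+t|\nabla p|\big)\le C_\theta\sup_G|p|\qquad\text{if }G\subset Q,\ \mathrm{vol}(G)\ge\theta t^d. \tag{2}$$

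**Deviations.** Consider the subsets of $\mathbb R^{d+1}$ described by a bounded number of polynomial inequalities of bounded degree, with bounds depending only on $d$ and $\beta$. They form a Vapnik–Chervonenkis class. By the relative deviation inequality (see [3], Theorem 5.1), with probability at least $1-1/n$, every set $S$ of the class contains
$$nP(S)+O\big(\sqrt{nP(S)\log n}+\log n\big)$$
genuine points.

Suppose that $|f|\le C$ and that the sets $\{\pm f>t\}$, $t>0$, belong to the class. Integrating over $t$ gives, on the same event,
$$\Big|\sum_{i=1}^nf(X_i,Y_i)-nEf\Big|\le C\Big(\sqrt{nP(f\ne0)\log n}+\log n\Big). \tag{3}$$

**Couplings.** In a maximal coupling of densities $a$ and $a'$, the variables $Y\sim a$ and $Y'\sim a'$ differ with probability $\mathrm{TV}(a,a')$. When they differ, $a(Y)>a'(Y)$ and $a'(Y')>a(Y')$.

For $u\ge0$ let $\varphi_u=\varphi(\cdot-u)$. Call a pair $(Y,Y')$ *$u$-compatible* if either $Y=Y'$, or both $|Y-u|>\Delta$ and $|Y'|>\Delta$. A maximal coupling of $a$ and $\varphi_u$ is almost surely $u$-compatible provided that
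$$a\ge\varphi_u\ \text{ on }[-\Delta,\Delta],\qquad a\le\varphi_u\ \text{ on }[u-\Delta,u+\Delta]. \tag{4}$$

Let $\lambda_u$ equal $\varphi_u$ on the possibly empty interval $[u-\Delta,\Delta]$, and $\varphi$ elsewhere. The reflection $y\mapsto u-y$ preserves this interval and exchanges $\varphi$ and $\varphi_u$, so $\lambda_u$ is a probability density. It satisfies (4), because $\varphi\ge\varphi_u$ to the left of $u/2$ and $\varphi\le\varphi_u$ to the right. Moreover
$$\mathrm{TV}(\lambda_u,\varphi_u)\le \mathrm{TV}(\varphi,\varphi_u)=2\Phi(u/2)-1\le u .$$

The ratio $\pi_u=\lambda_u/\varphi$ equals $1$ outside $[-\Delta,\Delta]$. On $[u-\Delta,\Delta]$ we have $|\log\pi_u(y)|=u|y-u/2|\le u\Delta$. Hence, for a constant $C_1$ depending only on $D$,
$$|\pi_u-1|\le C_1\Delta^2,\qquad \int(\pi_u-1)^2\varphi\le C_1u^2\Delta^3\,1\{u<2\Delta\}. \tag{5}$$

In the lower bounds, $X$, $Y$ and $Y'$ denote whole vectors of $n$ covariates or responses.

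**Lemma 6** *Let $g$ be a random element of $\Sigma$ taking finitely many values, with $\|g\|_\infty\ge\rho$. Suppose that $(X,Y)$ is a sample of the Gaussian model with $m=0$, and that given $g$, $(X,Y')$ is a sample of the Gaussian model with $m=g$. Let $\mathcal E$ be the event that each $(Y_i,Y_i')$ is $g(X_i)$-compatible and that $Y_i\ne Y_i'$ for at most $k$ indices. Then $R_n(k,\Delta)\ge\rho P(\mathcal E)/2$.*

*Proof.* When $m=0$, the adversary draws $(g,Y')$ from its conditional law given $(X,Y)$. On $\mathcal E$ it adds the points $(X_i,Y_i')$ with $Y_i'\ne Y_i$.

When $m=g$, the adversary draws $Y$ from its conditional law given $(g,X,Y')$. On $\mathcal E$ it adds the points $(X_i,Y_i)$ with $Y_i\ne Y_i'$.

Outside $\mathcal E$ nothing is added. Both are $(k,\Delta)$-adversaries, and on $\mathcal E$ they produce the same unordered list. The risk at $0$ plus the average risk at $g$ is therefore at least $\rho P(\mathcal E)$. ∎

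### A.2 Proof of theorem 1

Take $g\equiv2\Delta$. Independently for each $i$, and independently of $X$, couple $Y_i\sim\varphi$ and $Y_i'\sim\varphi_{2\Delta}$ maximally. Condition (4) holds, and $P(Y_i\neq Y_i')=1-\alpha$.

Let the two adversaries of lemma 6 add only the disagreeing points with $X_i\in U$, and do so whenever there are at most $k$ of them. By Markov's inequality this has probability at least $\eta/(1+\eta)$. The estimator then sees the same data for two targets at distance $2\Delta$. ∎

### A.3 Proof of theorem 2

We work on the event where (3) holds. Its complement contributes at most $2L/n$ to the risk of an estimator truncated to $[-L,L]$. By (A3), $q_x\ge c$ on $[-D/2,D/2]$. In particular $1-\alpha\ge c\Delta$.

**Part (i).** Put $r=r_0+r_1$ and use cubes of side $h=1/\lceil r^{-1/\beta}\rceil$. Then $nh^dr^2\ge c\log n$ and $nh^dr\ge ck$. On each cube $Q$, minimize
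$$\Theta_Q(p)=\sup_{v\text{ polynomial}}\Big|\sum_{\text{observed }(x,y),\ x\in Q}\mathrm{sign}(y-p(x))\,\mathrm{sign}(v(x))\Big|$$
over the polynomials bounded on $Q$ by a constant that bounds all $g_Q$, $g\in\Sigma$.

We have $E[\mathrm{sign}(Y-p(x))\mid X=x]=2\int_0^{m(x)-p(x)}q_x$. Together with (3), this gives $\Theta_Q(m_Q)\le Cnh^dr$. The choice $v=m_Q-p$ gives
$$\Theta_Q(p)\ge nh^d\big(c\sup_Q|p-m_Q|-Cr\big).$$
The minimizer is thus within $Cr$ of $m$ on $Q$.

**Part (ii).** We choose $J$ large, then $\zeta$ small, then $C_0$ large. We first require $\|\bar g-g\|_\infty\le w/8$ for all $g\in\Sigma$, which holds for small $\zeta$. Let $m^\circ\in\Sigma_0$ be within $w/8$ of $m$, so that $\|\bar m^\circ-m\|_\infty\le w/4$.

*Step 1: counts decrease away from $m$.* We claim that for every cell $Q$, polynomial $p$ and choice of sign,
$$w\le\pm(p-m)\le\Delta-\tfrac32w\ \text{ on }Q\quad\Longrightarrow\quad N_Q(p)>N_Q(p\pm w). \tag{6}$$

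Both slabs lie in the band, so they contain no added point. By (A3), $q_x(t)-q_x(t+w)\ge w^2/(2B)$ for $0\le t\le\Delta-w$. The expected counts therefore differ by at least $cn\delta^dw^3$. By (3), the deviations are at most $C(\sqrt{n\delta^dw\log n}+\log n)$. Given $J$ and $\zeta$, the quantity $n\delta^dw^5$ is of order $s$, so (6) holds for large $C_0$.

In particular, $m^\circ$ is peaked.

*Step 2: a forbidden range.* Let $g$ be peaked and $u=g-m$. We claim that if the oscillation of $u$ on a cell $Q$ is at most $w/4$, then
$$|u|\notin[5w,\,2\Delta-4w]\quad\text{on }Q. \tag{7}$$

By symmetry, suppose that $u$ takes a value $tw$ on $Q$ with $5\le t\le2J-4$. Then $g_Q-m$ lies between $(t-\frac12)w$ and $(t+\frac12)w$ on $Q$. The integer $j=\lfloor t/2\rfloor$ satisfies
$$2\le j\le J-2,\qquad t-J+1\le j\le t-\tfrac52 .$$
Hence (6) applies, with the plus sign, to $p=g_Q-(j+1)w$. It gives $N_Q(g_Q-(j+1)w)>N_Q(g_Q-jw)$, which contradicts definition 2.

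*Step 3: continuation.* Let $G=\{x:|u(x)|<2\Delta-4w\}$. We claim that
$$\|u\|_\infty<5w\qquad\text{or}\qquad \mathrm{vol}(G)<1/J. \tag{8}$$

Put $\theta=2^{-d}/J$. Let $Q'\subset[0,1]^d$ be a closed cube of side $t_0$ of which $G$ occupies a fraction at least $\theta$. Since $t_0^\beta=\Delta/D$, the polynomial $u_{Q'}$ is bounded by $C\Delta$ on $G\cap Q'$.

By (2) and the Taylor bounds, the oscillation of $u$ on each cell meeting $Q'$ is at most $C_\theta'\Delta\zeta^{\min(\beta,1)}$. (For $\beta\le1$ this is just the Hölder condition.) For small $\zeta$ this is at most $w/4$, so (7) holds throughout $Q'$. As $Q'$ is connected and meets $G$, we get $|u|<5w$ on $Q'$.

Now suppose $\mathrm{vol}(G)\ge1/J$. The domain is covered by at most $(2/t_0)^d$ cubes of side $t_0$ contained in it, so one of them has the property required of $Q'$. That cube is then contained in $G$. Any translate of it within the domain, by at most $t_0/2$ in each coordinate, overlaps it in a fraction at least $2^{-d}\ge\theta$. Repeating the argument gives $|u|<5w$ everywhere, which proves (8).

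*Step 4: the vote.* Suppose $\mathrm{vol}(G)<1/J$. We show that $\mathrm{Vote}(m^\circ,g)>0$.

At a point $x$ where $|\bar g-\bar m^\circ|\ge\Delta$, the midpoint of $\bar g(x)$ and $\bar m^\circ(x)$ lies on the same side of $m(x)$ as $\bar g(x)$. Its distance from $m(x)$ is
$$\tau(x)\ge\tfrac12|\bar g(x)-\bar m^\circ(x)|-w/4>0.$$
By symmetry of the errors, a genuine point at $x$ has expected vote $P(|e|<\tau(x)\mid X=x)\ge0$.

For $x\notin G$ we have $|\bar g-\bar m^\circ|\ge2\Delta-5w\ge\Delta$ and $\tau(x)\ge\Delta-3w$. The expected genuine vote is thus at least
$$nP(|e|\le\Delta-3w,\ X\notin G)\ge n(1-\alpha)-(6B+2B^2)\,n\Delta/J .$$

Apply (3) in each cell. The total deviation is at most $Cn(\sqrt{z}+z)$ with $z=\log n/(n\delta^d)$. Given $\zeta$, the number $z$ is of order $\Delta^5\log n/s$, so this deviation is at most $n\Delta/J$ for large $C_0$. The added points remove at most $k$ votes. Hence
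$$\mathrm{Vote}(m^\circ,g)\ge\eta(1-\alpha)n-(6B+2B^2+1)\,n\Delta/J,$$
which is positive for large $J$.

By (8), $m^\circ$ therefore satisfies the definition of the pilot. Since Vote is antisymmetric, any other function satisfying it is within $6w$ of $m^\circ$. Thus
$$\|\tilde m-m\|_\infty\le7w\le\Delta/16 .$$

*Step 5: the M step.* For large $C_0$ the ratio $r_2/\Delta$ is small. Thus $h\asymp r_2^{1/\beta}$, and $|m_Q-m|\le Cr_2\le\Delta/16$ on each cube $Q$ of side $h$, so $m_Q$ is feasible. Every feasible $p$ satisfies $|p-m|<\Delta/2$ on $Q$, so no added point contributes to $\Omega_Q(p)$.

Let $\gamma_x(u)=\int W((t-u)/\Delta)q_x(t)\,dt$, an even function of $u$. For $0\le u\le\Delta/2$,
$$-\gamma_x'(u)=\int_0^\Delta\Big[W\Big(\frac{t-u}\Delta\Big)-W\Big(\frac{t+u}\Delta\Big)\Big](-q_x'(t))\,dt .$$
The bracket is nonnegative. With $t$ in place of $-q_x'(t)$, the integral equals $u\Delta\int W$. By (A3), $\gamma_x(0)-\gamma_x(u)\asymp\Delta u^2$. For feasible $p$, with $b=\sup_Q|p-m_Q|$, we obtain
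$$E\,\Omega_Q(m_Q)-E\,\Omega_Q(p)\ge nh^d\Delta\,(cb^2-Cr_2^2).$$

Put $p_\tau=m_Q+\tau(p-m_Q)$. Then $\Omega_Q(m_Q)-\Omega_Q(p)$ equals $b/\Delta$ times the integral over $\tau\in[0,1]$ of the sample sums of
$$1_Q(x)\,\frac{(p-m_Q)(x)}{b}\,W'\Big(\frac{y-p_\tau(x)}{\Delta}\Big).$$
These functions are bounded, piecewise polynomial of bounded degree, and nonzero with probability at most $Ch^d\Delta$. Also $nh^d\Delta^3r_2^2\asymp\log n$, and in particular $nh^d\Delta\ge c\log n$. By (3), the difference deviates from its mean by at most
$$C\frac b\Delta\sqrt{nh^d\Delta\log n}\le Cnh^d\Delta\,br_2 .$$

At the maximizer, therefore, $cb^2\le Cr_2^2+Cbr_2$. So $b\le Cr_2$. ∎

### A.4 Proof of corollary 3

Choose $\xi>0$ so small that $\Psi$ vanishes outside $[-\Delta+2\xi,\Delta-2\xi]$ and that the interval $I=[m(x)-\xi,m(x)+\xi]$ lies in the given neighbourhood.

Let $n$ be large, and let $(x',y')$ be an added point with nonzero kernel weight. By continuity of $m$, we have $|y'+h_nt-\theta|>\Delta-2\xi$ for all $\theta\in I$ and all $t$ in the support of $K$. The genuine and contaminated equations thus coincide on $I$.

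Both $\theta_n$ and $\hat m(x)$ tend to $m(x)$ in probability, while with probability tending to one every other root lies outside $I$. ∎

### A.5 Proof of theorem 4

The bound $R_n\ge cr_0$ is the classical lower bound for the uniform risk without contamination (see [15]). We may therefore assume $k\ge1$ and prove the bounds involving $r_1$.

Fix a smooth $\omega$ with values in $[0,1]$, support in $(-\frac12,\frac12)^d$ and $\omega(0)=1$. Fix a smooth $\chi\ge0$ with support in $(-1,1)^d$ whose integer translates sum to one. Choose $A_1$ so large that, whenever $t=A_1a^{1/\beta}\le1$, the functions $a\,\omega(\cdot/t)$ and $a\sum_{v\in V}\chi((\cdot-v)/t)$ have Hölder norm at most $1/2$ on $\mathbb R^d$, for every $V\subset t\mathbb Z^d$.

Let $x_0$ be the centre of the domain. For a height $\rho$, put
$$h=A_1\rho^{1/\beta},\qquad \omega_\rho(x)=\rho\,\omega((x-x_0)/h).$$
We always take $\rho\le c_1r_1$ with $c_1$ small. Then $h\le1$ and
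$$n\rho h^d\le A_1^dc_1^{1+d/\beta}\,k. \tag{9}$$

We use the usual second moment argument in the following form.

**Lemma 7** *Let $g_1,\dots,g_M\in\Sigma$ be nonnegative translates of one function, with disjoint supports inside the domain. Suppose that $\|g_1\|_\infty\ge\rho$ and $n\int g_1\le k/4$. Put*
$$I=C_1n\Delta^3\int g_1^2\,1\{g_1<2\Delta\}.$$
*If $e^I-1\le M/4$, then $R_n(k,\Delta)\ge\rho/4$.*

*Proof.* Draw $g$ uniformly among the $g_j$, independently of $X$. Given $(g,X)$, draw independent maximally coupled pairs $\tilde Y_i\sim\lambda_{g(X_i)}$ and $Y_i'\sim\varphi_{g(X_i)}$. They are compatible, and by Markov's inequality at most $k$ of them disagree with probability at least $3/4$.

By (5) and the disjointness of the supports, the chi-square divergence of the law of $(X,\tilde Y)$ from the model with $m=0$ is at most $(e^I-1)/M\le1/4$. Their total variation distance is thus at most $1/4$. The covariates have the same law in both, so we can construct a sample $(X,Y)$ with $m=0$ such that $P(Y\ne\tilde Y)\le1/4$. Lemma 6 applies with $P(\mathcal E)\ge1/2$. ∎

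**Case (a).** Take $\rho=c_1r_1$ and $g=2\Delta+\omega_\rho\in\Sigma$. Couple $Y_i\sim\varphi$ and $Y_i'\sim\varphi_{g(X_i)}$ maximally. As $g\ge2\Delta$, condition (4) holds.

The expected number of disagreements is at most $n(1-\alpha)+n\rho h^d$. By (9) this is at most $k/(1+\eta/2)$ for small $c_1$. Markov's inequality and lemma 6 give the result.

**Case (b).** The risk is nonincreasing in $\Delta$, so we may assume $s=c_0/\log n$. Then $\Delta$ lies between two negative powers of $n$. Put
$$\varepsilon=3^{-d}/2,\qquad\kappa=\varepsilon/8,\qquad C_2=8C_1/\varepsilon,\qquad A=\max\{4,\sqrt{8C_2}\},\qquad\rho=c_1r_1 .$$

If $\rho<A\Delta$, lemma 7 applies with $M=1$ and $g_1=\omega_\rho$, since $I\le Cs\to0$. Assume from now on that $\rho\ge A\Delta$.

*Step 1: the false curves.* Let $\delta=A_1(A\Delta)^{1/\beta}\le h$. A *cell* is now a cube of the lattice $\delta\mathbb Z^d$ that meets the domain. For a set $V$ of vertices, put
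$$u_V(x)=A\Delta\sum_{v\in V}\chi\Big(\frac{x-v}{\delta}\Big),\qquad g_V=\omega_\rho+u_V\in\Sigma .$$
On a cell $Q$, the function $u_V$ depends only on the set $V_Q$ of vertices of $Q$ that belong to $V$. Call $Q$ *full* if all its vertices belong to $V$.

Let $V^0$ consist of the vertices of the cells that meet the cube of side $h$ centred at $x_0$. Then $|V^0|\le C(h/\delta)^d$. For $V\supset V^0$, we have $g_V\ge A\Delta$ on full cells and $g_V=u_{V_Q}$ on every other cell $Q$.

*Step 2: bounded likelihood ratios.* Let $(X,Y)$ be a sample with $m=0$. For a cell $Q$ and a subset $\sigma$ of its vertices, consider
$$\prod_{i\le j,\ X_i\in Q}\pi_{u_\sigma(X_i)}(Y_i),\qquad j=0,\dots,n .$$
Given $X$, this is a martingale of mean one. Stop it when it first leaves $[1-\kappa,1+\kappa]$, and call its terminal value $\Lambda_{Q,\sigma}$. By (5), the stopped martingale stays in $[1-2\kappa,1+2\kappa]$ for large $n$. Note that $\Lambda_{Q,\emptyset}=1$.

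Unconditionally, the logarithm of the unstopped product is a sum of independent terms bounded by $2\Delta^2$. By (5), their variances and the absolute values of their means add up to at most $Cn\delta^d\Delta^5\le Cs$. Bernstein's maximal inequality bounds the probability of stopping by
$$2\exp\{-c/(s+\Delta^2)\}.$$
There are at most $n^C$ pairs $(Q,\sigma)$. For small $c_0$, the probability that any of the martingales is stopped thus tends to zero.

*Step 3: the exploration.* Start with $V=V^0$, and give each cell the label $\sigma_Q=\emptyset$. As long as some cell is not full and has $V_Q\ne\sigma_Q$, take the first such cell in a fixed order and *test* it. Using fresh randomness, the test is accepted with probability
$$(1-\varepsilon)\,\Lambda_{Q,V_Q}/\Lambda_{Q,\sigma_Q},$$
which is at most one by the choice of $\kappa$.

- If the test is accepted, set $\sigma_Q=V_Q$.
- If it is rejected, add all the vertices of $Q$ to $V$. The cell is then full and is never tested again.

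Each cell is tested at most $2^d$ times, so the procedure ends. Let $H$ be the sequence of outcomes. It determines the tested cells, their labels and the final set $V$. Put $g=g_V$.

*Step 4: the law given $H$.* The probability of a possible sequence $H$, given $(X,Y)$, is a product over the cells, and within each cell the acceptance probabilities telescope.

A cell with $t$ acceptances, last label $\sigma$ and no rejection contributes $(1-\varepsilon)^t\Lambda_{Q,\sigma}$. If these acceptances are followed by the rejection of a set $\sigma'$, the cell contributes $(1-\varepsilon)^t\varepsilon\Lambda_Q^*$, where
$$\Lambda_Q^*=\frac{\Lambda_{Q,\sigma}-(1-\varepsilon)\Lambda_{Q,\sigma'}}{\varepsilon}.$$

Both $\Lambda_{Q,\sigma}$ and $\Lambda_Q^*$ have mean one given $X$, and they involve only the responses in $Q$. The same computation applies to initial segments of $H$. It follows that:

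- $H$ is independent of $X$, and each test is rejected with probability $\varepsilon$ given the earlier outcomes;
- given $(H,X)$, the responses in different cells are independent, with density $\Lambda_{Q,\sigma_Q}$ or $\Lambda_Q^*$ relative to the standard normal law.

Let $T$ be the number of tests and $N$ the number of rejections, so that $EN=\varepsilon ET$. At most $2^d|V^0|$ cells need a test initially, and a rejection changes $V_Q$ in at most $3^d$ cells. Hence $T\le2^d|V^0|+3^dN$, which gives $ET\le2^{d+1}|V^0|$. Since $|V|\le|V^0|+2^dN$, we obtain
$$E\int g\le\rho h^d+A\Delta\,\delta^dE|V|\le C\rho h^d. \tag{10}$$

*Step 5: the second sample.* Let $a_i$ be the conditional density of $Y_i$ given $(H,X,Y_1,\dots,Y_{i-1})$, and put $u_i=g(X_i)$. For $i=1,\dots,n$ in turn, use fresh randomness to draw $Y_i'$ given $Y_i$ according to a maximal coupling of $a_i$ and $\varphi_{u_i}$.

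Given $H$, $X$ and all earlier pairs, $Y_i'$ has density $\varphi_{u_i}$. As $H$ is independent of $X$, the pair $(X,Y')$ is, given $g$, a sample of the Gaussian model with $m=g$.

It remains to check compatibility and count the disagreements. If the cell of $X_i$ is not full, then its label is $V_Q$ and it was never rejected. So $a_i=\lambda_{u_i}$, unless the corresponding martingale has already been stopped, in which case $a_i=\varphi$. In both cases $\mathrm{TV}(a_i,\varphi_{u_i})\le u_i$. In the first case (4) holds.

Suppose now that the cell is full. The martingale with terminal value $\Lambda_Q^*$ is at least $1/2$, and its increments are at most $4C_1\Delta^2/\varepsilon$ in absolute value. The same is true for $\Lambda_{Q,\sigma_Q}$. Since $a_i/\varphi$ is the ratio of two successive values of the relevant martingale,
$$|a_i/\varphi-1|\le C_2\Delta^2\,1_{[-\Delta,\Delta]}.$$
Here $u_i\ge A\Delta\ge4\Delta$. For $|y|\le\Delta$ and large $n$,
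$$\frac{\varphi_{u_i}(y)}{\varphi(y)}\le e^{-A^2\Delta^2/4}\le1-\frac{A^2\Delta^2}8\le1-C_2\Delta^2 .$$
On $[u_i-\Delta,u_i+\Delta]$ we have $a_i=\varphi\le\varphi_{u_i}$. So (4) holds, and $\mathrm{TV}(a_i,\varphi_{u_i})\le u_i+C_2\Delta^3\le2u_i$.

All pairs are thus compatible when no martingale is stopped. By (9) and (10), the expected number of disagreements is at most $2nE\int g\le k/4$ for small $c_1$. Therefore $P(\mathcal E)\ge3/4-o(1)$, and lemma 6 gives $R_n\ge cr_1$.

**Case (c).** By case (a) we may assume $k\le2(1-\alpha)n\le2\Delta n$. Take $c_0\le1$, so that $\Delta\le(\log n/n)^{\beta/(5\beta+1)}$. With $\rho=c_1r_1$, we then have $h\le n^{-c_2}$ for some $c_2>0$ depending only on $\beta$.

Take the function $\omega_\rho$ if $\rho<A\Delta$. Otherwise take the function $g_{V^0}$ of step 1 above, which has values in $(0,2\Delta)$ on only two intervals of length $\delta$.

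In both cases the support has length at most $5h$, the integral is at most $C\rho h$, and $I\le Cs\le Cc_0\log n$. There is room for $M\ge cn^{c_2}$ disjoint translates. Lemma 7 applies once $c_0$ and $c_1$ are small.

**Part (i).** By case (b) we may assume $s\ge c_0/\log n$. Then $n\Delta^3\ge n^{2/5}$ for large $n$, so $r_2$ is at most a fixed negative power of $n$.

Take $\rho=c_1\min\{r_1,r_2\}$. There are $M\ge n^{c_3}$ disjoint translates of $\omega_\rho$, with $c_3>0$ depending only on $\beta$ and $d$. Moreover
$$I\le C_1n\Delta^3\rho^2h^d\le Cc_1^{2+d/\beta}\log n .$$
For small $c_1$, lemma 7 and (9) give $R_n\ge\rho/4$. ∎
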